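# Exact Critical Delay Probabilities for Kalman-Like Estimators of Nonsingular Interconnected Systems with Asymmetric Information Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers Kalman-like estimators for interconnected systems in which measurements exchanged between subsystems are randomly delayed and late data are discarded. For two subsystems with Bernoulli delays, Wang, Xiong, Yang and Su gave a sufficient condition for a bounded expected error covariance (EEC), together with bounds on a critical delay probability. We allow any number of subsystems and a communication graph driven by an irreducible finite Markov chain. Assuming that the system matrix is nonsingular and that every subsystem has a nonzero measurement matrix, we give a closed-form necessary and sufficient condition for the existence of causal gains with bounded EEC. It determines the critical probabilities of this estimator class exactly, including the boundary case. A multi-step optimal estimator with a long enough horizon has bounded EEC whenever the condition holds. An example shows that the one-step optimal estimator need not.

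**Index Terms:** Interconnected systems, expected error covariance, random delay, critical probability, fixed modes.

## I. Introduction

State estimation over a network is limited by the reliability of its links. For an unstable plant, a basic question is how often data may be late or lost before the expected error covariance (EEC) becomes unbounded.

For a single estimator, this question is well understood. A critical loss probability was shown to exist in [2], and exact conditions involving periodic structure in the plant were obtained in [3], [4]. A cut condition for erasure networks was derived in [5], and two remote sensors were treated in [6]. The authors of [7] found exact thresholds for local controllers that cooperate with a remote controller. In [2]–[4] the gain has no sparsity constraint. In [5], [6] the nodes store and encode data, and in [7] the local controllers observe their full states.

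For interconnected systems (ISs), the gain must be sparse. Time-varying decentralized controllers can remove some fixed modes by signaling through the plant [8]. The modes that remain, called quotient fixed modes, were characterized in [9], [10]. These results allow dynamic controllers and have no random links. Nullification by memoryless output feedback was studied for one scalar channel in [11]. Boundedness of a particular distributed Riccati recursion for ISs was characterized in [12].

The closest work is that of Wang, Xiong, Yang and Su [1]. For two subsystems with Bernoulli delays, they derived the one-step optimal sparse gain, a sufficient condition for bounded EEC, and bounds on the critical probability. They left open Markov delays and the critical surface of larger ISs. Remark 1 below shows that, under their standing assumption, their bounds reduce to 0 and 1.

In this paper, we keep the estimator structure of [1] and allow $N$ subsystems and a Markov communication graph. The contributions are as follows.

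1. If the system matrix is nonsingular and every local measurement matrix is nonzero, then bounded EEC is achievable if and only if an explicit number $\eta$ is less than one (Theorem 2). This is the main result. It gives exact critical probabilities and the critical surface (Corollaries 1 and 2).
2. For arbitrary system matrices, a multi-step optimal estimator with a long enough horizon has bounded EEC whenever any admissible estimator does (Theorem 1).
3. For the one-step estimator and i.i.d. graphs, we give a sufficient condition that is strictly weaker than that of [1] (Proposition 1).

The main difficulty is that the estimator has no memory besides the state estimate. Information that waits for a link must be stored in the estimation error itself and removed afterwards.

***Notations:*** We write $\theta_{a:b}$ for $(\theta_a,\dots,\theta_b)$. The symbols $\|\cdot\|$, $\rho(\cdot)$, $\underline\delta(\cdot)$ and $(\cdot)^+$ denote the spectral norm, spectral radius, smallest eigenvalue and Moore–Penrose inverse. A map on the zero space has spectral radius 0. For a column $x$ and a row $y$, the product $xy$ is a matrix and $yx$ is a scalar.

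## II. Problem Statement

Consider an IS with $N$ subsystems,

$$x_{t+1}=Ax_t+\omega_t,\qquad y_t^i=C^ix_t^i+\upsilon_t^i,\quad i=1,\dots,N, \tag{1}$$

where $x_t\in\mathbb R^n$ stacks the local states $x_t^i$. Let $E_i$ be the block column of $I_n$ with $x_t^i=E_i^{\mathsf T}x_t$. Put $C_i=C^iE_i^{\mathsf T}$ and $C=\operatorname{diag}\{C^1,\dots,C^N\}$. The initial state and the i.i.d. noises $\omega_t,\upsilon_t$ are mutually independent and have zero mean. Their covariances are $P_0\succeq0$, $W\succ0$ and $V\succ0$.

The network state $\theta_t$ is an irreducible finite Markov chain, independent of $x_0$ and the noises. Its transition matrix is $\Gamma$ and its stationary law is $\pi$. Each state $\theta$ specifies a directed graph $\mathcal G(\theta)$ containing all self-loops. The link $(j,i)$ belongs to $\mathcal G(\theta_t)$ when subsystem $i$ receives $y_t^j$ without delay.

As in [1], late measurements are discarded, and $\theta_t$ and $\hat x_{t-1|t-1}$ are known to all subsystems at time $t$. The estimator is

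$$\hat x_{t|t}=\hat x_{t|t-1}+L_t(y_t-C\hat x_{t|t-1}),\qquad \hat x_{t+1|t}=A\hat x_{t|t},\qquad \hat x_{0|-1}=0. \tag{2}$$

**Definition 1.** The gains $L_t=[K_t^{ij}]$, and the resulting estimator, are *admissible* if $L_t$ is a function of $\theta_{0:t}$ and $K_t^{ij}=0$ whenever $(j,i)\notin\mathcal G(\theta_t)$.

The model of [1] has $N=2$ and independent Bernoulli links, where data sent to subsystem $j$ are delayed with probability $\lambda_j$.

Given the network history, the filtering and prediction error covariances satisfy

$$P_{t|t}=(I-L_tC)P_t(I-L_tC)^{\mathsf T}+L_tVL_t^{\mathsf T},\qquad P_{t+1}=AP_{t|t}A^{\mathsf T}+W. \tag{3}$$

The EEC is *bounded* if $\sup_t\mathbb E\operatorname{tr}P_t<\infty$. The following assumption is used in Section IV but not in Section III.

**Assumption 1.** $A$ is nonsingular, and $C^i\ne0$ for every $i$.

Every exactly sampled continuous-time plant has a nonsingular $A$.

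## III. Optimal Estimator Design

Fix $T\ge1$. At each time $s\in\{0,T,2T,\dots\}$, the *$T$-step optimal estimator* chooses admissible gains $L_s,\dots,L_{s+T-1}$ that minimize

$$\mathbb E\Big[\sum_{l=0}^{T-1}(l+1)\operatorname{tr}P_{s+l|s+l}\ \Big|\ \theta_{0:s}\Big]. \tag{4}$$

All subsystems use the same minimizer. For $T=1$, this is the trace criterion of [1, Theorem 1]. Finite-horizon design for a fixed sparsity pattern was proposed in [13].

Put $F_t=A(I-L_tC)$ and $\Phi_{t,s}=F_{t-1}\cdots F_s$. Define

$$J_T(\theta)=\inf\mathbb E\big[\|\Phi_{T,0}\|^2\mid\theta_0=\theta\big],\qquad J_T=\max_\theta J_T(\theta),$$

where the infimum is over admissible gains. Concatenating gains gives $J_{T+T'}\le J_TJ_{T'}$.

**Theorem 1.** For arbitrary $A$ and $C^i$, the minimum of (4) is attained, and the following are equivalent:

- (a) some admissible estimator has bounded EEC;
- (b) $J_T<1$ for some $T\ge1$;
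- (c) the $T$-step optimal estimator has bounded EEC for all sufficiently large $T$.

*Proof:* Appendix A.

For $T=1$ there is a simple sufficient test. Let $U=\operatorname{diag}\{U^1,\dots,U^N\}$, where the columns of $U^i$ form an orthonormal basis of $\ker C^i$.

**Proposition 1.** Let $\theta_t$ be i.i.d. Suppose that there are a block-diagonal $Q\succ0$, partitioned as the columns of $U$, and gains $L_\theta$ with the pattern of $\mathcal G(\theta)$, such that

$$\sum_\theta\pi_\theta Z_\theta^{\mathsf T}QZ_\theta\prec Q,\qquad Z_\theta=U^{\mathsf T}(I-L_\theta C)AU. \tag{5}$$

Then the one-step optimal estimator has bounded EEC.

*Proof:* Appendix B.

By a Schur complement, (5) is a linear matrix inequality in $Q$ and $QU^{\mathsf T}L_\theta$.

**Remark 1.** The test of [1, Theorem 2] requires a convex combination of $r_1,\dots,r_4$ to be less than one. Here $r_k$ is the minimum of $\|A-AXC\|^2$ over the $k$th sparsity pattern. Since $(A-AXC)U=AU$, each $r_k$ is at least $\|AU\|^2$. The block-diagonal gain $X=C^+$ attains this value. The test is therefore $\|AU\|<1$, whatever the delay probabilities, and it implies (5) with $Q=I$ and $L_\theta=0$.

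The standing assumption of [1] excludes stabilizing constant block-diagonal gains, so it forces $\|AU\|\ge1$. The lower bound in [1, Theorem 3] is then 0. The upper bound is below 1 only if $(A-AXC)^{\mathsf T}(A-AXC)$ has a positive definite lower bound over block-diagonal $X$. For $C\neq 0$, this fails at $X=C^+$.

## IV. Boundedness Analysis of Expected Error Covariance

Assumption 1 is in force throughout this section. We first describe which subsystems can signal to each other through the plant. Define

$$d_i=\gcd\{k\ge1:\ C_iA^kE_i\ne0\},\qquad d=\operatorname{lcm}(d_1,\dots,d_N).$$

These sets are nonempty by the Cayley–Hamilton theorem, since $C_iE_i\ne0$ and $A$ is nonsingular. In particular, $d=1$ if $C_iAE_i\ne0$ for all $i$.

A *node* is a pair $[i,t]=(i,\ t\bmod d)$, so there are $Nd$ nodes. For $t\in\mathbb Z$, put

$$B_{i,t}=A^{-t}E_i,\qquad H_{i,t}=C_iA^t.$$

For a node $\alpha$, let $\mathcal X_\alpha$ be the span of the columns of all $B_{i,t}$ with $[i,t]=\alpha$. Let $\mathcal Y_\alpha$ be the span of the rows of the corresponding $H_{i,t}$. Both spaces are invariant under $A^{\pm d}$. Draw an *arc* $\alpha\to\beta$ if $\mathcal Y_\beta\mathcal X_\alpha\ne0$. Every node has an arc to itself.

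A set $S$ of nodes is *closed* if no arc leaves it. For closed $S$, define

$$\mathcal R(S)=\sum_{\alpha\in S}\mathcal X_\alpha\ \subseteq\ \mathcal N(S)=\{z:\ \mathcal Y_\beta z=0\text{ for all }\beta\notin S\},$$

$$\sigma(S)=\rho\big(A^d\text{ on }\mathcal N(S)/\mathcal R(S)\big)^{1/d}. \tag{6}$$

Thus $\sigma(S)$ is the growth rate of the errors that $S$ cannot correct and the other nodes cannot see.

A link $(j,i)$ *crosses $S$ at time $t$* if $[j,t]\in S$ and $[i,t]\notin S$. Let $\Delta_t$ be the diagonal matrix whose $\theta$th entry is 1 if no link of $\mathcal G(\theta)$ crosses $S$ at time $t$, and 0 otherwise. Define

$$\Gamma_S=\Delta_0\Gamma\Delta_1\Gamma\cdots\Delta_{d-1}\Gamma,\qquad q(S)=\rho(\Gamma_S)^{1/d},\qquad \eta=\max_{S\text{ closed}}\sigma(S)^2q(S). \tag{7}$$

For i.i.d. graphs and $d=1$, $q(S)$ is the probability that all links leaving $S$ are delayed.

Two lemmas prepare the main theorem. Write

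$$\Phi_{t,0}=A^t\Psi_t,\qquad \Psi_t=g_{t-1}\cdots g_0,\qquad g_t=I-\sum_{(j,i)\in\mathcal G(\theta_t)}B_{i,t}K_t^{ij}H_{j,t}. \tag{8}$$

A factor $g_t$ is *local* if $K_t^{ij}=0$ for $i\ne j$. Local factors are always admissible.

Write $\alpha\le\beta$ if a path of arcs leads from $\alpha$ to $\beta$, and put

$$\hat{\mathcal X}_\alpha=\sum_{\beta\ge\alpha}\mathcal X_\beta,\qquad \hat{\mathcal Y}_\beta=\sum_{\alpha\le\beta}\mathcal Y_\alpha,$$

$$\mathcal A=\operatorname{span}\{xy:\ x\in\mathcal X_\beta,\ y\in\mathcal Y_\alpha,\ \alpha\le\beta\},\qquad \mathcal M=I+\mathcal A.$$

The definition of the arcs gives

$$\mathcal A\mathcal A\subseteq\mathcal A,\qquad \mathcal A\hat{\mathcal X}_\alpha\subseteq\hat{\mathcal X}_\alpha,\qquad \hat{\mathcal Y}_\alpha\mathcal A\subseteq\hat{\mathcal Y}_\alpha. \tag{9}$$

Hence $\mathcal M$ is closed under products. It also contains the inverse of each nonsingular $h\in\mathcal M$, because $h^{-1}-I=-h^{-1}(h-I)$ and $h^{-1}$ is a polynomial in $h$.

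**Lemma 1.** There is an integer $T_0$ such that, for every $s$, every $h\in\mathcal M$ is a limit of products $g_{s+T_0-1}\cdots g_s$ of local factors.

*Proof:* Appendix C.

Let $\rho_1>\rho_2>\cdots$ be the distinct moduli of the eigenvalues of $A$, and let $\Pi_1,\Pi_2,\dots$ be the corresponding spectral projections. Each $\Pi_l$ is a real polynomial in $A^d$, so it preserves every $\mathcal X_\alpha$ and $\mathcal Y_\alpha$. Call a matrix *modal* if it commutes with all $\Pi_l$.

**Lemma 2.** For every modal $D_0$ there is a modal $h\in\mathcal M$ such that $D=hD_0$ has the following property. For every node $\beta$ and every $x\in\mathcal X_\beta$ with $\mathcal Y_\beta x\ne0$, some $c\in\hat{\mathcal Y}_\beta$ satisfies $cD=0$ and $cx=1$.

*Proof:* Appendix D.

**Theorem 2.** Consider (1)–(2) under Assumption 1. Then $J_T\ge\eta^T$ for all $T\ge1$, and $\lim_{T\to\infty}J_T^{1/T}=\eta$. Consequently, an admissible estimator with bounded EEC exists if and only if

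$$\sigma(S)^2q(S)<1\quad\text{for every closed set }S. \tag{10}$$

In that case, the $T$-step optimal estimator has bounded EEC for all sufficiently large $T$.

*Proof:* Appendix E.

**Remark 2.** For $S=\emptyset$, (10) is detectability of $(A,C)$. The modes in (6) are the counterpart of the quotient fixed modes of [9], [10], and the product in (10) has the form of the cut condition of [5]. Theorem 2 shows that this bound is reached by (2), with no relay buffers or additional estimator states.

For two subsystems, let $\mathcal R_i$ be the reachable subspace of $(A,E_i)$ and $\mathcal N_j$ the unobservable subspace of $(A,C_j)$. For $\{i,j\}=\{1,2\}$, put

$$\sigma_j=\begin{cases}\rho(A\text{ on }\mathcal N_j/\mathcal R_i),&\text{if }\mathcal R_i\subseteq\mathcal N_j,\\ 0,&\text{otherwise.}\end{cases}$$

**Corollary 1.** Consider the two-subsystem Bernoulli model. Suppose that Assumption 1 holds, $d=1$, and $(A,C)$ is detectable. Then bounded EEC is achievable if and only if

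$$\lambda_1\sigma_1^2<1\quad\text{and}\quad\lambda_2\sigma_2^2<1.$$

At most one index $j$ has $\sigma_j\ge1$. For such an index, the critical probability is $\lambda_{j,c}=\sigma_j^{-2}$, independently of the other delay probability. At $\lambda_j=\lambda_{j,c}$, every admissible estimator has unbounded EEC.

*Proof:* Appendix F.

**Corollary 2.** Suppose that Assumption 1 holds and that each link $e$ is delayed with probability $\lambda_e\in(0,1]$, independently across links and times. Let $k_e(S)$ be the number of $t\in\{0,\dots,d-1\}$ at which $e$ crosses $S$. Then bounded EEC is achievable if and only if

$$\sum_e k_e(S)\log(1/\lambda_e)>2d\log\sigma(S)\quad\text{for every closed }S\text{ with }\sigma(S)\ge1. \tag{11}$$

Suppose in addition that $d=1$ and that every eigenvalue $\mu$ of $A$ with $|\mu|\ge1$ is simple, with right and left eigenvectors $v_\mu,w_\mu$. Give link $e$ capacity $\log(1/\lambda_e)$ and every arc infinite capacity. Then (11) holds if and only if, for each such $\mu$, every set that contains $\{j:C_jv_\mu\ne0\}$ and avoids $\{i:w_\mu E_i\ne0\}$ has outgoing capacity greater than $2\log|\mu|$.

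*Proof:* Appendix F.

**Remark 3.** For optimally chosen gains, (11) describes the critical surface asked about in [1, Remark 3]. It bounds a convex polyhedral region in the variables $\log\lambda_e$. Under the additional hypotheses of Corollary 2, the test needs one minimum-cut computation per unstable eigenvalue.

## V. Applications to Examples

All cases below have two subsystems and independent Bernoulli delays.

***Case 1 (the one-step estimator misses the threshold):*** Let $x^1=u$, $x^2=(z,s)$, $W=P_0=4I$, $V=I$, and

$$A=\begin{bmatrix}0&1&0\\1&2&0\\0&0&1\end{bmatrix},\qquad C^1=1,\qquad C^2=[0\ \ 1].$$

The pair $(A,C)$ is observable. A block-diagonal gain with $K^{11}=1-k$ acts on the invariant $(u,z)$-plane as $F(k)=\begin{bmatrix}0&1\\k&2\end{bmatrix}$. This matrix has trace 2, so no constant block-diagonal gain is stabilizing. The standing assumption of [1] therefore holds.

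Here $d=1$ and $\sigma_1=\sigma_2=0$, so bounded EEC is achievable for all $\lambda_1,\lambda_2\in[0,1]$. This can be checked directly: $F(0)F(-4)F(0)=0$, and $K^{22}=[0\ \ 1]^{\mathsf T}$ removes the $s$-component.

The one-step estimator, however, has bounded EEC exactly when $\lambda_2<1/4$. For sufficiency, use Proposition 1 with $Z_\theta=0$ when the link $(1,2)$ is present and $Z_\theta=2$ otherwise.

For necessity, note that the $s$-error stays uncorrelated with the other errors. So the estimate of $z$ is not corrected when that link is delayed. Let $b_t\ge2$ be the conditional standard deviation of the prediction error of $z$. The filtering error of $u$ has variance at most 1, so a delay gives $b_{t+1}\ge2b_t-1$. After $k$ consecutive delays the variance is at least $4^k$. Hence

$$\mathbb E\,b_t^2\ge(1-\lambda_2)\sum_{k<t}(4\lambda_2)^k+(4\lambda_2)^t,$$

which diverges for $\lambda_2\ge1/4$.

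***Case 2 (a nontrivial threshold):*** Let $a>1$, $x^1=u$ and $x^2=(z_1,z_2,s)$. The measured variables are $u$ and $s$, and the noise-free dynamics are

$$u^+=\epsilon u+z_1,\qquad z_1^+=az_2,\qquad z_2^+=az_1,\qquad s^+=s.$$

For $\epsilon\ne0$, Corollary 1 gives $\lambda_{2,c}=a^{-2}$.

For $\epsilon=0$, $A$ is singular. An initial error along $z_1$ then shows in the innovations only at odd times, until the link $(1,2)$ is present at such a time. Hence $J_{2k}\ge(\lambda_2a^4)^k$, and bounded EEC is impossible for $\lambda_2\ge a^{-4}$. So nonsingularity cannot simply be dropped from the formula.

***Case 3 (the period matters):*** In Case 2, add an unmeasured state $w$ to subsystem 2, and use $u^+=w+z_1$ and $w^+=u$. The pair $(A,C)$ is observable and $d=2$. The proper closed sets are the subsets of $\{[1,0],[1,1]\}$. Each singleton has $\sigma=a$ and $q=\lambda_2^{1/2}$, and their union has $\sigma=a$ and $q=\lambda_2$. Theorem 2 gives $\lambda_{2,c}=a^{-4}$.

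## VI. Conclusion

For ISs with a nonsingular system matrix and nonzero local measurement matrices, we determined exactly when the estimator (2) can have bounded EEC under Markov delays. A multi-step optimal estimator with a long enough horizon is bounded whenever this condition holds.

Three questions remain open. For the one-step estimator, (10) is necessary but not sufficient, and we have no general exact threshold. Without Assumption 1, we have only the finite-horizon criterion of Theorem 1. Finally, the size of problem (4) grows exponentially with $T$, and we have not bounded the horizon required.

## VII. Appendix

### A. The proof of Theorem 1

A block of length $T$ has finitely many histories of positive probability. The cost (4) is continuous in their gains. It is coercive because $\operatorname{tr}P_{t|t}\ge\underline\delta(V)\|L_t\|^2$. Hence the minimum is attained.

Iterating (3) gives

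$$P_t=\Phi_{t,0}P_0\Phi_{t,0}^{\mathsf T}+\sum_{s=1}^t\Phi_{t,s}\big(W+AL_{s-1}VL_{s-1}^{\mathsf T}A^{\mathsf T}\big)\Phi_{t,s}^{\mathsf T}. \tag{12}$$

*(a) implies (b).* By the Markov property, $\mathbb E\|\Phi_{s+k,s}\|^2\ge\mathbb EJ_k(\theta_s)$. So for $t>K$,

$$\mathbb E\operatorname{tr}P_t\ge\underline\delta(W)\sum_{k=1}^K\mathbb EJ_k(\theta_{t-k}).$$

Average over $t$. The time averages of the laws of $\theta_t$ converge to $\pi$, whose entries are positive. Therefore

$$\sup_t\mathbb E\operatorname{tr}P_t\ge\underline\delta(W)\Big(\min_\theta\pi_\theta\Big)\sum_{k=1}^KJ_k$$

for all $K$, and $J_k\to0$.

*(b) implies (c).* Choose $T'$ and gains with $\mathbb E[\|\Phi_{T',0}\|^2\mid\theta_0=\theta]<1$ for every $\theta$. Restart this gain law every $T'$ steps. It takes finitely many values, so there are $c_0$ and $\kappa\in(0,1)$ with

$$\mathbb E\big[\|\Phi_{t,s}\|^2\mid\theta_{0:s}\big]\le c_0\kappa^{t-s}.$$

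By (12), $\mathbb E[\operatorname{tr}P_{t|t}\mid\theta_0]\le c_1(\kappa^t\operatorname{tr}P_0+1)$ for every $P_0$.

Using this law as a competitor, the minimum of (4) is at most $c_2(\operatorname{tr}P_s+T^2)$, with $c_2$ independent of $T$. The last term of (4) has weight $T$. So the $T$-step optimal estimator satisfies

$$\mathbb E\operatorname{tr}P_{s+T}\le c_2\|A\|^2\big(T^{-1}\mathbb E\operatorname{tr}P_s+T\big)+\operatorname{tr}W.$$

For $T>c_2\|A\|^2$, the EEC is bounded at multiples of $T$. The bound on (4) covers the other times.

Finally, (c) clearly implies (a). ∎

### B. The proof of Proposition 1

Minimizing $\operatorname{tr}P_{t|t}$ separates over the block rows of $L_t$. Each block row solves an unconstrained linear least-squares problem in the innovations available to its subsystem. It therefore minimizes the corresponding diagonal block of $P_{t|t}$ in the semidefinite order. So the one-step gain minimizes $\operatorname{tr}(\Omega P_{t|t})$ for every block-diagonal $\Omega\succeq0$.

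Let $e_t=x_t-\hat x_{t|t}$ and $\zeta_t=U^{\mathsf T}e_t$, so that $e_t=U\zeta_t+C^+Ce_t$. Take $\Omega=C^+C$ and compare with the gain $C^+$. This gives

$$\mathbb E\|C^+Ce_t\|^2\le\operatorname{tr}\big(C^+V(C^+)^{\mathsf T}\big).$$

Next take $\Omega=UQU^{\mathsf T}$ and compare with $L_{\theta_t}$. That gain would produce the $\zeta$-component $Z_{\theta_t}\zeta_{t-1}$ plus a term with uniformly bounded second moment. Since $\theta_t$ is independent of $\zeta_{t-1}$, (5) and the triangle inequality give

$$(\mathbb E\,\zeta_t^{\mathsf T}Q\zeta_t)^{1/2}\le\kappa\,(\mathbb E\,\zeta_{t-1}^{\mathsf T}Q\zeta_{t-1})^{1/2}+c_0$$

with $\kappa<1$. Both components of $e_t$ are thus bounded in mean square. ∎

### C. The proof of Lemma 1

We use the following consequence of the Cayley–Hamilton theorem and the nonsingularity of $A$.

**(CH)** For integers $k$ and $m\ge1$, any $n$ consecutive terms of $(A^{k+lm})_{l\in\mathbb Z}$ span all its terms.

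**Step 1: Chains.** A *chain* is a sequence of pairs $(i_l,t_l)$ with $H_{i_{l+1},t_{l+1}}B_{i_l,t_l}\ne0$. Let $[i,s]\le\beta$. We claim that, for all sufficiently large $t$ with $[j,t]=\beta$, there is a chain from $(i,s)$ to $(j,t)$ with strictly increasing times. Its first step may be required to exceed any prescribed length.

To see this, follow a nonempty path of arcs from $[i,s]$ to $\beta$. By (CH) with $m=d$, each arc can be realized with an arbitrarily large positive lag. Then append steps from $j$ to $j$. Their possible positive lags have gcd $d_j$, so sums of them give all large multiples of $d$.

The same claim holds with decreasing times. Indeed, by (CH) there are negative $k$ with $C_jA^kE_j\ne0$. Let $m$ be their gcd. By (CH), every positive lag is congruent modulo $m$ to a negative one. Hence $m$ divides $d_j$, and the argument applies again.

**Step 2: A family of rank-one updates.** Let $\alpha=[i,s]$, and let $c$ be a nonzero row of $H_{i,s}$. We show that there are $s'>s$ and a nonsingular $h\in\mathcal M$ such that

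$$h(I+xc)\text{ is a limit of local products on }[s,s')\text{ for every }x\in\hat{\mathcal X}_\alpha. \tag{13}$$

We first build pairs $(i_l,t_l)$, $0\le l\le r$, with strictly increasing times and $(i_0,t_0)=(i,s)$. Write $B_l,H_l$ for their matrices. For some index $m$, the list will have these properties:

1. for $1\le l\le m$, there is $k<l$ with $H_lB_k\ne0$;
2. for $m<l<r$, there is $k>l$ with $H_lB_k\ne0$;
3. the columns of $B_1,\dots,B_m$ span $\hat{\mathcal X}_\alpha$, and so do those of $B_{m+1},\dots,B_r$.

For the first part of the list, add increasing chains from $(i,s)$, each using new times later than all those already used. By (CH) and Step 1, each chain can be chosen to enlarge the span until it equals $\hat{\mathcal X}_\alpha$. For the second part, do the same with decreasing chains. Shift these pairs, together with their root, by a large multiple of $d$, and list them in increasing time. The shift preserves the chain relations and the span.

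Consider the linear space of tuples $(u_0,\dots,u_r)$ with $\sum_lB_lu_l=0$. On it, put

$$p_l=\sum_{k\le l}B_ku_k=-\sum_{k>l}B_ku_k.$$

By property 3, either $(u_0,\dots,u_m)$ or $(u_{m+1},\dots,u_r)$ can be prescribed freely. None of the linear maps

$$cp_0,\qquad H_lp_{l-1}\ \ (1\le l\le r),\qquad H_lp_l\ \ (1\le l<r)$$

vanishes identically. For the first, $cB_0$ is a nonzero row of $C^i$. For $l\le m$, use the first formula for $p$, property 1, and $H_lB_l\ne0$. For $l>m$, use the second formula, property 2, and $H_lB_l\ne0$.

Fix a tuple at which all these maps are nonzero, scaled so that $cp_0=1$. Choose $c_l$ in the row space of $H_l$ with $c_lp_{l-1}\ne0$ and, if $l<r$, with $c_lp_l\ne0$. The local factor

$$f_l=I+\frac{B_lu_lc_l}{c_lp_{l-1}}$$

maps $p_{l-1}$ to $p_l$ and has determinant $c_lp_l/c_lp_{l-1}$. So $f_1,\dots,f_{r-1}$ are nonsingular, while $f_r$ has rank $n-1$ because $p_r=0$. Thus $f=f_r\cdots f_1\in\mathcal M$ has kernel $\operatorname{span}\{p_0\}$.

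Given $x\in\hat{\mathcal X}_\alpha$, write $x=\sum_{l\ge1}B_lw_l$. For $l\ge1$, replace $u_l$ by $u_l+\varepsilon w_l$. Recompute the forward sums $p_l$ and the factors, keeping the same $c_l$. The resulting product satisfies $f^\varepsilon\to f$ as $\varepsilon\to0$, and $f^\varepsilon p_0=\varepsilon x$. Hence

$$f^\varepsilon\big(I+(\varepsilon^{-1}-1)p_0c\big)=f^\varepsilon(I-p_0c)+xc\ \longrightarrow\ f+xc.$$

The left side is a local product on $[s,t_r+1)$.

The columns of $f-I$ lie in $\hat{\mathcal X}_\alpha$, so $\operatorname{range}f+\hat{\mathcal X}_\alpha=\mathbb R^n$. Choose $x_0\in\hat{\mathcal X}_\alpha$ outside the range of $f$. Then $h=f+x_0c\in\mathcal M$ is nonsingular. Also $h(I+xc)=f+(x_0+hx)c$, with $x_0+hx\in\hat{\mathcal X}_\alpha$. This proves (13).

**Step 3: Composition.** Apply Step 2 on successive disjoint intervals, with data $(\alpha_k,c_k,h_k)$ for $k=1,\dots,K$. Put $Q_0=I$, $Q_k=h_k\cdots h_1$ and $\tilde c_k=c_kQ_{k-1}\in\hat{\mathcal Y}_{\alpha_k}$.

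We can arrange that $\{\tilde c_k:\alpha_k\le\beta\}$ spans $\hat{\mathcal Y}_\beta$ for every $\beta$. Suppose this fails for some $\beta$ after $k-1$ choices. By (9), $\hat{\mathcal Y}_\beta Q_{k-1}=\hat{\mathcal Y}_\beta$. By (CH), $\hat{\mathcal Y}_\beta$ is spanned by the rows of those $H_{i,t}$ with $[i,t]\le\beta$ and $t$ later than the intervals already used. One such row $c_k$ enlarges the span. So the construction ends after finitely many choices.

By (9) and (13), every matrix

$$Q_K(I+\tilde x_K\tilde c_K)\cdots(I+\tilde x_1\tilde c_1),\qquad \tilde x_k\in\hat{\mathcal X}_{\alpha_k}, \tag{14}$$

is a limit of local products on one fixed interval $[0,T')$. To obtain it, take $x=Q_{k-1}\tilde x_k$ in the $k$th use of (13).

By the spanning property, any $\Xi\in\mathcal M$ can be written as $I+\sum_k\xi_k\tilde c_k$ with $\xi_k\in\hat{\mathcal X}_{\alpha_k}$. Put $\Xi_k=I+\sum_{l\ge k}\xi_l\tilde c_l$, so $\Xi_{K+1}=I$. If all $\Xi_k$ are nonsingular, then

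$$\Xi_k=\Xi_{k+1}\big(I+\Xi_{k+1}^{-1}\xi_k\tilde c_k\big),$$

and $Q_K\Xi$ has the form (14). In general, replace each $\xi_k$ by $a\xi_k$. All $\Xi_k$ are then nonsingular except for finitely many $a$, and we let $a\to1$.

Thus all of $Q_K\mathcal M=\mathcal M$ is obtained on $[0,T')$. A time shift by $d$ conjugates products by $A^{d}$, which preserves $\mathcal M$. Padding with identity factors proves the lemma with $T_0=T'+d$. ∎

### D. The proof of Lemma 2

Among the matrices $D=hD_0$ with modal $h\in\mathcal M$, choose one that minimizes $\sum_\alpha\dim(\hat{\mathcal Y}_\alpha D)$. Suppose the property fails for $\beta$ and $x$. Then, on $\hat{\mathcal Y}_\beta$, the functional $c\mapsto cx$ factors through $c\mapsto cD$. So there is $z$ with $cx=cDz$ for all $c\in\hat{\mathcal Y}_\beta$.

Choose $l$ and $y\in\mathcal Y_\beta$ with $y=y\Pi_l$ and $yx=1$. Put $x_l=\Pi_lx$ and $z_l=\Pi_lz$. Replacing $c$ by $c\Pi_l$ gives $cx_l=cDz_l$ for all $c\in\hat{\mathcal Y}_\beta$. In particular, $yDz_l=1$.

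The matrix $h'=I-x_ly$ is modal and belongs to $\mathcal M$. By (9), $\hat{\mathcal Y}_\alpha h'D\subseteq\hat{\mathcal Y}_\alpha D$ for every $\alpha$. The inclusion is strict for $\beta$, because every row of $\hat{\mathcal Y}_\beta h'D$ annihilates $z_l$ and $yD$ does not. This contradicts minimality. ∎

### E. The proof of Theorem 2

(*Lower bound.*) Let $S$ be closed, and suppose that no link crosses $S$ at time $t$. For $z\in\mathcal N(S)$, we have $H_{j,t}z=0$ unless $[j,t]\in S$. In the latter case, every available link $(j,i)$ has $[i,t]\in S$. So (8) gives $g_tz-z\in\mathcal R(S)$.

If there is no crossing in $[0,kd)$, then $\Phi_{kd,0}$ preserves $\mathcal N(S)$ and $\mathcal R(S)$ and induces $A^{kd}$ on the quotient. Thus $\|\Phi_{kd,0}\|\ge\sigma(S)^{kd}$ for any gains.

Given $\theta_0=\theta$, the probability of this event is the $\theta$th row sum of $\Gamma_S^k$. The largest row sum is at least $q(S)^{kd}$. Hence $J_{kd}\ge\eta^{kd}$, and $J_T^d\ge J_{Td}$ gives $J_T\ge\eta^T$.

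(*Upper bound.*) We reduce the rank of $\Psi_t$ one direction at a time, as in nullification arguments such as [11], beginning with the fastest modes. Put $T_1=n(Nd+1)(2T_0+1)$ and fix $T>T_1$.

**Step 1: Limits of gain laws.** Let $\tau\le T$ be a stopping time, and let $\Psi$ be determined by $\theta_{0:\tau}$. Call $(\tau,\Psi)$ *attainable* if, along some sequence of admissible gain laws, $\Psi_\tau\to\Psi$ on each of the finitely many paths $\theta_{0:T}$.

Attainability is preserved by continuing with admissible gains to a later stopping time. It is also preserved by pathwise limits with the same $\tau$. By Lemma 1, we may therefore *apply* any history-dependent $h\in\mathcal M$, replacing $\Psi$ by $h\Psi$, in $T_0$ steps. If $(T,\Psi)$ is attainable, then

$$J_T(\theta)\le\mathbb E\big[\|A^T\Psi\|^2\mid\theta_0=\theta\big]. \tag{15}$$

**Step 2: Start of a round.** Each round starts from a nonzero modal matrix, initially $I$. Apply the matrix $h$ of Lemma 2, and call the result $D$. If $D=0$, stop.

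Otherwise, let the *level* $l$ of the round be the least index with $\Pi_lD\ne0$. Choose $z=\Pi_lz$ with $v=Dz\ne0$. The set $S_0=\{\alpha:\hat{\mathcal Y}_\alpha v\ne0\}$ is closed. For $\alpha\in S_0$, choose $y_\alpha\in\hat{\mathcal Y}_\alpha$ with $y_\alpha=y_\alpha\Pi_l$ and $y_\alpha v=1$. Let

$$\mathcal F=\{y_\alpha D:\alpha\in S_0\}.$$

These rows are the messages to be passed on. Each satisfies $\varphi z=1$.

During the round, we keep a matrix $\Psi$ and a closed set $S\supseteq S_0$ such that:

- (I1) the columns of $\Psi-D$ lie in $\mathcal R(S)$;
- (I2) $h_0\Psi=D$ for some $h_0\in\mathcal M$;
- (I3) for each $\alpha\in S$, there is $c_\alpha\in\hat{\mathcal Y}_\alpha$ with $\varphi_\alpha:=c_\alpha\Psi\in\mathcal F$.

These hold initially with $\Psi=D$ and $S=S_0$. Since $S\supseteq S_0$, we always have $v\in\mathcal N(S)$.

**Step 3: Enlarging $S$.** Suppose $v\notin\mathcal R(S)$. Then $v=\Pi_lv$ has a nonzero class in $\mathcal N(S)/\mathcal R(S)$. Hence $\sigma(S)\ge\rho_l$, and

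$$q(S)\le\eta/\rho_l^2. \tag{16}$$

Number the nodes of $S$ as $\alpha_1,\alpha_2,\dots$. Choose $p_a\in\mathcal X_{\alpha_a}$ such that $H_{j,t}p_a\ne0$ for all $0\le t<T$ with $[j,t]=\alpha_a$. This excludes only finitely many proper subspaces, since $H_{j,t}B_{j,t}\ne0$. Define

$$G_M=I+\sum_aM^ap_ac_{\alpha_a}\in\mathcal M.$$

Its determinant is a polynomial in $M$ that equals 1 at $M=0$. So $G_M$ is nonsingular for large $M$. Apply it to obtain

$$\Psi^M=\Psi+\sum_aM^ap_a\varphi_{\alpha_a}.$$

Now wait, with zero gains, until a link $(j,i)$ crosses $S$ at some time $t$. Put $\beta=[i,t]\notin S$. Let $a$ be the largest index with $H_{j,t}p_a\ne0$. Such an index exists because $[j,t]\in S$. Choose $y$ in the row space of $H_{j,t}$ with $yp_a=1$. Then

$$\psi^M:=M^{-a}y\Psi^M\longrightarrow\varphi_{\alpha_a}\qquad(M\to\infty).$$

Choose $x$ in the range of $B_{i,t}$ with $H_{i,t}x\ne0$. The factor $g_t=I+M^{-a}xy$ uses only the link $(j,i)$. It produces $\Psi^M+x\psi^M$.

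By Lemma 2, there is $c\in\hat{\mathcal Y}_\beta$ with $cD=0$ and $cx=1$. Since $S$ is closed, no node $\gamma\le\beta$ lies in $S$. Thus $c$ annihilates $\mathcal R(S)$, and (I1) gives $c\Psi=c\Psi^M=0$. Apply

$$G_M^{-1}(I-xc)+xc\in\mathcal M.$$

The result is $\Psi+x\psi^M$. The elapsed time does not depend on $M$. Letting $M\to\infty$, we attain

$$\Psi'=\Psi+x\varphi_{\alpha_a}.$$

Put $S'=S\cup\{\gamma:\gamma\ge\beta\}$, which is closed and strictly larger than $S$. Property (I1) holds because $x\in\mathcal X_\beta$. Since $(I-xc)\Psi'=\Psi$, property (I2) holds with $h_0(I-xc)$, and (I3) holds at the old nodes with $c_\alpha(I-xc)$. At each new node $\gamma$, we have $c\in\hat{\mathcal Y}_\gamma$ and $c\Psi'=\varphi_{\alpha_a}$.

There is one exception to this step. If the total number of steps spent waiting without a crossing, over all rounds, reaches $T-T_1$, we *abort*. In that case we apply $h_0G_M^{-1}$, which gives $D$, and stop.

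**Step 4: End of a round.** Repeat Step 3 until $v\in\mathcal R(S)$. Write $v=\sum_{\alpha\in S}v_\alpha$ with $v_\alpha=\Pi_lv_\alpha\in\mathcal X_\alpha$. Apply $h_0-\sum_\alpha v_\alpha c_\alpha\in\mathcal M$ to obtain

$$D'=D-\sum_{\alpha\in S}v_\alpha\varphi_\alpha.$$

Each $\varphi_\alpha$ has the form $y_\gamma D$ with $y_\gamma=y_\gamma\Pi_l$. So $D'$ is a modal matrix times $D$. Moreover, $D'z=0$ and $Dz\ne0$. The rank has therefore decreased, and the level cannot decrease in later rounds. Stop if $D'=0$, and otherwise start a new round.

There are at most $n$ rounds, each with at most $Nd$ uses of Step 3. The time not spent waiting is at most $T_1$, so the procedure stops by time $T$. Use zero gains afterwards.

Fix the choices of $h$, $z$, $y_\alpha$ and $v_\alpha$ as functions of the round's starting matrix and of $S$, independently of $T$. Since $\mathcal F$ is finite, each starting matrix has finitely many possible successors. Hence all the matrices $D$ lie in one finite set that does not depend on $T$.

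**Step 5: The second moment.** Below, $c_1,c_2,\dots$ are constants independent of $T$. The final matrix is zero unless we abort. If we abort at level $l$, the final matrix $D$ has $\Pi_kD=0$ for $k<l$. Hence

$$\|A^TD\|^2\le c_1T^{2n}\rho_l^{2T}. \tag{17}$$

Fix $\eta'>\eta$ and put $w=\rho_l^2/\eta'$. We claim that

$$\Pr(\text{abort at level }l\mid\theta_0)\le c_2w^{-T}. \tag{18}$$

This is trivial if $w\le1$, so let $w>1$. Every wait at a level at most $l$ concerns a set $S$ with $q(S)w<1$, by (16). Choose $q'$ with $q(S)<q'<1/w$ for all these sets.

By the Markov property and Gelfand's formula for $\Gamma_S$, such a wait lasts at least $k$ steps with conditional probability at most $c_3(q')^k$. This bound is uniform in the starting time and the past. So its length $\ell$ satisfies $\mathbb E[w^\ell\mid\text{past}]\le c_4$, with $c_4\ge1$.

Let $\Lambda$ be the total length of the waits at levels at most $l$. Successive conditioning gives $\mathbb E[w^\Lambda\mid\theta_0]\le c_4^{nNd}$. An abort at level $l$ implies $\Lambda=T-T_1$. Markov's inequality now gives (18).

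Combining (15), (17) and (18), and summing over the levels, we get $J_T\le c_5T^{2n}(\eta')^T$. Since $\eta'>\eta$ was arbitrary, $J_T^{1/T}\to\eta$.

Together with $J_T\ge\eta^T$, this shows that condition (b) of Theorem 1 holds exactly when $\eta<1$. The remaining claims follow from Theorem 1. ∎

### F. The proofs of Corollaries 1 and 2

For Corollary 1, the nodes are 1 and 2. The empty set satisfies (10) by detectability, and the full set has $\sigma=0$. The set $\{i\}$ is closed exactly when $\mathcal R_i\subseteq\mathcal N_j$. In that case, $\sigma(\{i\})=\sigma_j$ and $q(\{i\})=\lambda_j$. Theorem 2 gives the stated condition.

Suppose both singletons are closed. Write $z\in\mathcal N_2$ as $z^1+z^2$, with $z^i$ in the range of $E_i$. Then $z^1\in\mathcal R_1\subseteq\mathcal N_2$, so $z^2\in\mathcal N_2\cap\mathcal R_2\subseteq\mathcal N_1\cap\mathcal N_2$. Hence $\mathcal N_2=\mathcal R_1+(\mathcal N_1\cap\mathcal N_2)$, and detectability gives $\sigma_2<1$. If some singleton is not closed, one of $\sigma_1,\sigma_2$ is zero. In both cases at most one of them is at least 1.

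For Corollary 2, independence gives $q(S)^d=\prod_e\lambda_e^{k_e(S)}$. So (10) is equivalent to (11).

Now let $d=1$, let $S$ be closed, and let $\mu$ be a simple eigenvalue. After complexification, $\mu$ is an eigenvalue on $\mathcal N(S)/\mathcal R(S)$ exactly when $v_\mu\in\mathcal N(S)$ and $v_\mu\notin\mathcal R(S)$. The first condition means $C_jv_\mu=0$ for all $j\notin S$. Since $\mathcal R(S)$ is invariant and $\mu$ is simple, the second means $w_\mu\mathcal R(S)=0$, that is, $w_\mu E_i=0$ for all $i\in S$.

A closed set has outgoing capacity $-\log q(S)$, and every other set has infinite outgoing capacity. This gives the cut condition. ∎
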